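# Counting the shared bits in the rate–distortion–perception coding theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coding theorem of Theis and Wagner (2021) bounds the message length of a stochastic code by mutual information alone, in any dimension. In return it uses an infinite string of shared random bits. We ask how many of these bits the encoder has to read, and answer up to absolute constants for all Gaussian test channels. With canonical correlations $\rho_i$ and message length $m$, the number is $(\sum_i\rho_i)^2/m+\Lambda$, where $\Lambda$ is an explicit logarithmic measure of dimension. Finitely many bits suffice almost surely if and only if $\sum_i\rho_i<\infty$, and in expectation if and only if $\sum_i\rho_i\ln(1/\rho_i)<\infty$. We also determine the common entropy of every Gaussian pair up to absolute constants. It can be infinite even when Wyner's common information is finite.

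## 1 Introduction

A lossy code is often asked to control the distribution of its reconstructions as well as their distortion (Blau and Michaeli, 2019). Theis and Wagner (2021) allowed arbitrary constraints on the joint law of source and reconstruction, on abstract spaces. If $R$ is the least mutual information compatible with the constraints, they showed that any rate above $R+\log_2(R+1)+4$ bits is one-shot achievable. The dimension of the data does not appear in this bound. The code, however, draws on infinitely many shared random bits, and these are not counted.

When the constraints leave room to perturb the joint law, shared bits can often be avoided (Chen et al., 2022). The theorem also covers constraints that leave no room, such as a requirement that the coding error be exactly Gaussian. For a prescribed law, the trade-off between message and shared randomness has been studied for long i.i.d. sequences (Cuff, 2013; Yu and Tan, 2020a,b; Yu, 2026). In the one-shot setting, Li and El Gamal (2017) showed that a scalar Gaussian pair needs at most $R+24$ bits in total, which gives $R+24d$ in dimension $d$. They noted that it is unclear in general when this total is finite. None of these results gives a count that is free of the dimension.

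We give such a count for Gaussian test channels. It contains a term that is invisible both to Wyner's common information and to i.i.d. rates, and this term decides whether a finite number of bits is enough on average. Section 2 introduces the quantities involved, and Section 3 contains the results.

## 2 Preliminaries

We write $Y$ for the reconstruction and measure information in nats. The letter $c$ denotes positive absolute constants that may change from line to line, and $\gamma$ is the standard Gaussian measure.

**Definition 1.** A *Gaussian test channel* is the law of $X=(X_i)_{i\ge1}$ and $Y=(Y_i)_{i\ge1}$, where the $(X_i,Y_i)$ are independent standard bivariate normal pairs with correlations $1>\rho_1\ge\rho_2\ge\dots\ge0$, and
$$R=I[X,Y]=-\tfrac12\sum_i\ln(1-\rho_i^2)<\infty .$$

Canonical correlation analysis reduces any two jointly Gaussian vectors with finite mutual information to this form. Throughout, the constraint is that source and reconstruction have exactly this law. The information rate function of Theis and Wagner then equals $R$.

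**Definition 2.** A *code* uses shared fair bits $U=(U_1,U_2,\dots)$ and an independent private seed on each side. The encoder sees the data and its seed, reads $U^T=(U_1,\dots,U_T)$ for a stopping time $T\le\infty$, and emits a discrete message $K$. The decoder sees $K$, all of $U$, and its seed.

As in Theis and Wagner, a one-shot code has rate $H[K\mid U]$. A code for $N$ independent data points has rate $H[K\mid U]/N$ and must meet the constraint at each data point. The only new ingredients are the private seeds and the count $T$.

**Definition 3.** A *separator* is a discrete random variable $W$ given which $X$ and $Y$ are independent. The *common entropy* $G$ is the infimum of $H[W]$ over separators (Kumar et al., 2014).

Sending a separator gives a code with $T=0$. Conversely, take a code of any block length with $T<\infty$ almost surely. Its unread bits are independent of the data and of $W=(K,U^T)$. Hence $W$ is a separator for each data point, and
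$$H[W]\le H[K\mid U]+H[T]+\mathbb E[T]\ln2. \tag{1}$$
So $G$ is the optimal one-shot rate without shared bits.

**Definition 4.** Let $t_i=\rho_i/(1+\rho_i)$ and $\tau_k=\sum_{i\ge k}t_i$. We define
$$S=\sum_i\rho_i,\qquad C=\frac12\sum_i\ln\frac{1+\rho_i}{1-\rho_i},\qquad \Gamma=C+\tau_1,\qquad \Lambda=\sum_{k\ge1}\frac{1-e^{-\tau_k}}{k}.$$

Here $C$ is Wyner's common information (Wyner, 1975; Satpathy and Cuff, 2015), and $\Gamma$ is the sum of the rates achieved by Yu and Tan (2020a) for i.i.d. scalar pairs. The new quantity $\Lambda$ behaves like the expected logarithm of the last index selected when each $i$ is selected with probability about $\rho_i$. Note that $\tau_1\le S\le C\le R+S$ and $\rho_k\le C/k$.

We will use the transport inequality of Talagrand (1996): any law $\nu$ on $\mathbb R^n$ admits a coupling of $\xi\sim\nu$ and $Z\sim\gamma$ with
$$\mathbb E|\xi-Z|^2\le 2D(\nu\,\|\,\gamma). \tag{2}$$
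By gluing, two laws can be coupled to the same $Z$. We also use the standard bounds $H[L]\le1+\ln(1+\mathbb E L)$ for a random integer $L\ge0$, and $H[L]\le c(1+\mathbb E\ln L)$ for $L\ge1$.

## 3 The number of shared bits

We begin with achievability. The first lemma turns a separator into a code that reads few bits. It combines rejection sampling (cf. Harsha et al., 2010) with pairwise independent candidates (cf. Chor and Goldreich, 1989).

**Lemma 1.** *If $W$ is a separator with $I[X,W]<\infty$, there is a one-shot code with $H[K\mid U]\le c(I[X,W]+1)$, with $T<\infty$ almost surely, and with $\mathbb E[T]\le c(H[W]+1)$.*

*Proof.* Label the values of $W$ by $1,2,\dots$ in order of decreasing probability $p_w$, so that $\mathbb E\ln W\le H[W]$. Fix positive thresholds $a_z$ such that $z(w)=\min\{z\ge1:\ln w\le a_z\}$ satisfies $\mathbb E z(W)\le2$. If $H[W]<\infty$, take $a_z=z(H[W]+1)$.

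Given $x$, the encoder privately draws $w\sim P(\cdot\mid x)$. It retains only $Z=(z(w),l)$, where $l=\lceil\ln_+(P(w\mid x)/p_w)\rceil$. Then $\mathbb E l\le I[X,W]+2$. It suffices to convey a sample of $\mu=P(W\in\cdot\mid x,Z)$, from which the decoder draws $Y$. We have
$$\lambda(w):=\mu(w)/p_w\le M:=\lceil e^l/P(Z\mid x)\rceil,\qquad \mathbb E\ln M\le\mathbb El+H[Z]+1\le c(I[X,W]+1).$$

Partition $[0,1)$ into intervals of lengths $p_w$. The code runs in rounds, each with fresh shared uniform variables $A$ and $B$. Let $W_i$ be the label of the interval containing $A+iB \bmod 1$. These labels are pairwise independent with law $p$. Let $E$ be the event $\sum_{i=1}^M\lambda(W_i)\le4M$. By Markov's inequality, $g_i(w):=P(E\mid W_i=w)\ge2/3$.

On $E$, the encoder selects $i\le M$ with probability $\lambda(W_i)/(8Mg_i(W_i))$. These probabilities sum to at most $3/4$. The chance that $i$ is selected and $W_i=w$ is exactly $\mu(w)/(8M)$. Thus a round succeeds with probability $1/8$ and then yields a sample of $\mu$. The message is the number of the first successful round together with $i$, and its entropy is at most $c(1+\mathbb E\ln M)$.

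The encoder needs to identify $W_i$ only if $\lambda(W_i)>0$, which concerns at most $e^{a_z}$ intervals. Reading $D$ digits of $A$ and of $B$ is enough unless some point lies within $(M+1)2^{-D}$ of an endpoint of one of them. That has probability at most $4M(M+1)e^{a_z}2^{-D}$. So a round needs at most $c(a_z+\ln M+1)$ digits on average.

Give the rounds disjoint residue classes of positions in $U$, the $r$-th with modulus at most $cr^2$. These exist by Kraft's inequality. Round $r$ is reached with probability $(7/8)^{r-1}$, independently of its digits. Therefore $\mathbb E[T\mid x,Z]\le c(a_z+\ln M+1)$, which gives both claims about $T$. ∎

Next we construct separators. We use a version of the dyadic decomposition of Li and El Gamal (2017). For a function $r$, let $r_l$ equal the infimum of $r$ on each half-open dyadic cube of side $2^{-l}$.

**Lemma 2.** *Let $r$ be a probability density on $\mathbb R^n\times\mathbb R^n$ whose coordinates have second moments at most $s^2$, where $s\ge1$. Suppose that for some integer $j\ge1$, $\int(r-r_l)\le2^{j-l}$ for all $l\ge j$. Then $r$ has a separator of entropy at most $cn(j+\ln s)$.*

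*Proof.* The expansion $r=r_j+\sum_{l>j}(r_l-r_{l-1})$ writes $r$ as a mixture of uniform laws on cubes, and each of these is a product law. The level $L$ of the random cube has mean at most $j+2$. The cube is determined by $L$, the integer parts of the $2n$ coordinates, and $2nL$ further binary digits. ∎

**Lemma 3.** *A scalar pair with correlation $\rho\le1/2$ has a separator with*
$$P(W\ne0)\le\rho,\qquad H[W]\le\rho\ln(1/\rho)+c\rho,\qquad I[X,W]\le c\rho .$$

*Proof.* Assume $\rho>0$. Let $\varphi$ be the joint density and $\kappa=\rho/(1-\rho^2)$. The function $\varphi\, e^{-\kappa(x+y)^2/2}$ is $1-\beta$ times a product of two $\mathcal N(0,1-\rho)$ densities, where
$$\beta=1-\sqrt{(1-\rho)/(1+\rho)}\in[\rho/2,\rho].$$
Label this component $W=0$. The remainder $r=\varphi\,(1-e^{-\kappa(x+y)^2/2})/\beta$ satisfies $r+|\nabla r|\le ce^{-(x^2+y^2)/4}$, because $\kappa/\beta\le3$. By Lemma 2 it has a separator of entropy at most $c$. This gives the first two claims.

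Finally, $I[X,W]\le D(\mathcal N(0,1-\rho)\|\gamma)+\beta\,(D(r_X\|\gamma)+c)\le c\rho$, since the marginal $r_X$ has bounded density and second moment. ∎

Using Lemma 3 on every coordinate pays a logarithm for each nonzero label. The next lemma pays it only once. It samples a mixture, as in Newman (1991), and treats the remainder separately, as in Kumar et al. (2014) and Yu and Tan (2020a).

**Lemma 4.** *Consider $n\ge1$ pairs, and write $\rho_i=a_ib_i$ with $a_i,b_i\in[0,1)$. Define*
$$1-q_i=\frac{(1-a_i^2)(1-b_i^2)}{1-\rho_i^2},\qquad \Gamma'=\frac12\sum_i\big(q_i-\ln(1-q_i)\big),\qquad \ell=\ln(2+n+\Gamma').$$
*There is a separator with $H[W]\le\Gamma'+c(\sqrt{\Gamma'\ell}+\ell)$ and $I[X,W]\le c-c\sum_i\ln(1-a_i^2)$.*

*Proof.* Both $C$ and $Q=\sum_i q_i$ are at most $\Gamma'$. For $C$ this follows from $(1-a_i^2)(1-b_i^2)\le(1-\rho_i)^2$. Put $\eta=e^{-2\ell}/6$. With independent standard normal vectors $V,N,N'$, write
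$$X_i=a_iV_i+\sqrt{1-a_i^2}\,N_i,\qquad Y_i=b_iV_i+\sqrt{1-b_i^2}\,N_i'.$$
Let $f_v,g_v$ be the conditional densities given $V=v$, so that the joint density is $\varphi(x,y)=\mathbb E f_V(x)g_V(y)$.

Given $(X,Y)$, the variable $V_i$ is normal with variance $1-q_i$ and mean $q_iV_i+\alpha_iN_i+\alpha_i'N_i'$, where $\alpha_i^2+\alpha_i'^2=q_i(1-q_i)$. Applying Bayes' rule and dropping a square gives
$$\ln\frac{f_V(X)g_V(Y)}{\varphi(X,Y)}\le\sum_i\Big(-\tfrac12\ln(1-q_i)+\tfrac12q_iV_i^2+\alpha_iV_iN_i+\alpha_i'V_iN_i'\Big).$$
Let $L=\lceil e^{3\ell}\rceil$. Call $(V,X)$ *typical* if
$$X\in[-L,L)^n,\qquad \sum_iq_iV_i^2\le Q':=Q+c(\sqrt{Q\ell}+\ell),\qquad \sum_i\alpha_iV_iN_i\le c\sqrt{Q'\ell},$$
and define typicality of $(V,Y)$ likewise. By the chi-square and Gaussian tail bounds, each pair is typical with probability at least $1-\eta$ if $c$ is large. When both are typical,
$$f_v(x)g_v(y)\le e^{\Theta}\varphi(x,y),\qquad \Theta=\Gamma'+c(\sqrt{\Gamma'\ell}+\ell). \tag{3}$$

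Divide $[-L,L)^n$ into cubes of side $2^{-j}$, where $j=\lceil c(\ell+\Gamma')\rceil$ with $c$ large. On $[-L,L)^{2n}$ the partial derivatives of $\ln\varphi$ are at most $Le^{2C}$ in size. Hence $\ln\varphi$ varies by at most $\eta$ on each product of two cubes, and so does the log-density of $\gamma$ on each cube.

For a cube $A$, let $F_v(A)$ be the integral of $f_v$ over those $x\in A$ for which $(v,x)$ is typical. Define $F'_v(B)$ from $g_v$ in the same way, and let $\omega_v,\omega_v'\le1$ be the total masses. By (3), $F_V(A)F'_V(B)$ is at most $e^\Theta P(A\times B)$. Its mean is at most $P(A\times B)$.

Draw $M=\lceil3\eta^{-2}e^\Theta\ln(4(2^{j+1}L)^{2n})\rceil$ independent samples $v$ of $V$, so that $\ln M\le\Theta+c\ell$. Consider three conditions on averages over these samples:

1. The average of $F_v(A)F_v'(B)$ is at most $(1+\eta)P(A\times B)$ for all cubes $A,B$.
2. The average of $\omega_v\omega_v'$ is at least $1-4\eta$.
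3. The average of $D(f_v\|\gamma)$ is at most $5I[X,V]=-\frac52\sum_i\ln(1-a_i^2)$.

The first fails with probability at most $1/4$, by the multiplicative Chernoff bound and a union bound. The others fail with probability at most $1/2$ and $1/5$, by Markov's inequality. Fix samples satisfying all three.

Spread the averages in condition 1 uniformly over each $A\times B$ and multiply by $e^{-2\eta}$. The result $\psi$ is a sum of $M$ products, satisfies $\psi\le\varphi$ everywhere, and has mass at least $1-6\eta$. Scale it down so that its mass is exactly $1-e^{-2\ell}$.

The remainder $r=e^{2\ell}(\varphi-\psi)$ has second moments at most $e^{2\ell}$. Each scalar factor of $\varphi$ has gradient at most $ce^{3C}e^{-(x^2+y^2)/5}$. So for $l\ge j$,
$$\int(r-r_l)=e^{2\ell}\int(\varphi-\varphi_l)\le cn\,e^{2\ell+3C}2^{-l}\le2^{j-l}.$$
By Lemma 2, $r$ has a separator of entropy at most $cn(\ell+\Gamma')\le ce^{2\ell}$. Let $W$ be the index of a product in $\psi$, or a value of this separator. Then $H[W]\le\ln M+c$.

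It remains to bound $I[X,W]=\mathbb E D(P_{X\mid W}\|\gamma)$. The remainder contributes at most $e^{-2\ell}(ce^{2\ell}+2\ell)\le c$. A sample $v$ has probability at most $\omega_v/M$, and the log-sum inequality gives
$$\omega_vD(P_{X\mid W=v}\|\gamma)\le\int f_v\ln_+\frac{f_v}{\gamma}+\omega_v\ln\frac1{\omega_v}+\eta\le D(f_v\|\gamma)+3.$$
Condition 3 completes the proof. ∎

**Theorem 1.** *Let $S<\infty$. For every $m\ge R+1$ there is a one-shot code with $T<\infty$ almost surely,*
$$H[K\mid U]\le cm\qquad\text{and}\qquad\mathbb E[T]\le c\,\big(S^2/m+\Lambda\big).$$
*Moreover, with $\ell=\Lambda+\ln(2+\Gamma)$,*
$$G\le\Gamma+c(\sqrt{\Gamma\ell}+\ell),\qquad\text{and}\qquad G\le(1+c\Gamma)\Lambda+c\ln(2+\Lambda)\ \text{ if }\Gamma\le1/3. \tag{4}$$

*Proof.* Let $n\ge0$ be the least integer with $\tau:=\tau_{n+1}\le1/3$. Then $\ln(n+1)\le c\Lambda$ and $\sum_{i>n}\rho_i\le1/2$. Apply Lemma 4 to the first $n$ pairs, if there are any, and Lemma 3 independently to each later pair. Almost surely only finitely many of the later labels are nonzero. The tuple $W$ of all labels is therefore discrete, and it is a separator.

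The later pairs contribute at most $c$ to $I[X,W]$. To bound their entropy, we use $u\le(1+u)(1-e^{-u})$ to get
$$\sum_{i>n}\rho_i\ln i\le(1+2\tau)\sum_k\frac{\tau_{\max(k,n+1)}}k\le(1+c\tau)\Lambda .$$
If $\Lambda<\infty$, apply $\rho_i\ln(1/\rho_i)\le\rho_i\ln(1/z_i)+z_i$ with $z_i=\delta i^{-1-\delta}$ and $\delta=1/(1+\Lambda)$. This yields
$$\sum_{i>n}\big(\rho_i\ln(1/\rho_i)+c\rho_i\big)\le(1+c\tau)\Lambda+c\ln(2+\Lambda). \tag{5}$$

Choosing $a_i=b_i=\sqrt{\rho_i}$ in Lemma 4 gives $q_i=2t_i$ and $\Gamma'\le\Gamma$. This proves (4), since $n=0$ when $\Gamma\le1/3$.

For the code, keep this choice when $\rho_i\ge1/2$. Otherwise let $\theta=\max(1,S/m)$ and set
$$b_i^2=\min(\theta\rho_i,1/2),\qquad a_i^2=\max(\rho_i/\theta,2\rho_i^2).$$
Then
$$-\sum_i\ln(1-a_i^2)\le c(R+S/\theta)\le cm,\qquad \Gamma'\le-\sum_i\ln\big((1-a_i^2)(1-b_i^2)\big)\le c(m+S^2/m).$$
Hence $I[X,W]\le cm$ and $H[W]\le c(m+S^2/m+\Lambda)$. If $S^2/m+\Lambda\le m$, send $W$ itself and read no shared bits. Otherwise apply Lemma 1. ∎

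We turn to the lower bound. Its main ingredient is that a separator remains uncertain even to an observer who knows both $X$ and $Y$.

**Lemma 5.** *Consider finitely many pairs with correlations at most $\rho$ and with $\sum_it_i=\tau$. Let $W$ be a separator, and let $\mathcal M$ be a set of at most $M$ values, where $M\ge2$. For an integer $J\ge1$, let $\pi(x,y)$ be the largest posterior probability of a subset of $\mathcal M$ with at most $J$ elements. Then*
$$\mathbb E\,\pi(X,Y)\le e^{-\tau}+5\varepsilon+4/M,\qquad\varepsilon=\sqrt{8\rho(1+\tau)J\ln M}.$$

*Proof.* We may assume $\varepsilon\le1/4$. Put $h=8J\ln M$. Let $p$ be the joint density with respect to $\gamma\otimes\gamma$, and let $I\le\rho\tau$ be the mutual information. Direct calculation, using $x_i^2+y_i^2\ge2x_iy_i$ for the inequality, gives
$$\|p\|_2=e^{I},\qquad\ln p(x,y)\le I+\sum_it_ix_iy_i .$$

We first show that $p$ is small somewhere on every large rectangle. Suppose that $p\ge v$ almost everywhere on $A\times B$, where $\gamma(A)\gamma(B)\ge e^{-h}$. By (2), we can couple $Z+u\sim\gamma(\cdot\mid A)$ and $-Z+u'\sim\gamma(\cdot\mid B)$ so that $Z\sim\gamma$ and $\mathbb E|u|^2+\mathbb E|u'|^2\le2h$. By continuity, $p\ge v$ on the product of the two supports. Hence, by Cauchy–Schwarz,
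$$\ln v\le I+\mathbb E\sum_it_i(Z_i+u_i)(u_i'-Z_i)\le\rho\tau-\tau+2\sqrt{\rho\tau h}+\rho h\le-\tau+3\varepsilon .$$
It follows that $v\le e^{-\tau}+5\varepsilon$.

Now let $p_w=P(W=w)$, $a_w(x)=P(W=w\mid x)$ and $b_w(y)=P(W=w\mid y)$, ignoring values of probability zero. Then $p=\sum_wa_wb_w/p_w$ almost everywhere, and
$$\mathbb E\pi=\int\max_{\mathcal J\subset\mathcal M,\ |\mathcal J|\le J}\ \sum_{w\in\mathcal J}\frac{a_w(x)b_w(y)}{p_w}\,d\gamma(x)\,d\gamma(y).$$
Round $a_w$ and $b_w$ down to multiples of $M^{-2}$. This lowers the integral by at most $2/M$.

Fixing $\mathcal J$ and the rounded values of $a_w,b_w$ for $w\in\mathcal J$ defines a rectangle. On it the rounded sum is constant and at most $p$. There are at most $(M(M^2+1)^2)^J\le M^{6J}$ such rectangles. Those of measure below $e^{-h}$ therefore cover a set of measure at most $M^{-2}$, which contributes at most $\|p\|_2/M\le2/M$ to the integral. Outside this set, every rounded sum is at most $e^{-\tau}+5\varepsilon$ by the rectangle bound. ∎

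**Theorem 2.** *If $S=\infty$, no separator exists. In general,*
$$G\ge\Gamma\qquad\text{and}\qquad G+c\ln(2+G)\ge C+\Lambda. \tag{6}$$
*Every one-shot code with $H[K\mid U]\le m$, where $m\ge1$, satisfies*
$$S^2/m+\Lambda\le c\,(m+\mathbb E[T]).$$

*Proof.* Suppose $S=\infty$ and $W$ is a separator. Choose $M\ge40$ and a set of at most $M$ values with probability above $0.9$. Apply Lemma 5 with $J=M$ to a block of coordinates that starts at $k$ and has $1\le\tau\le2$. As $k\to\infty$ we have $\rho_k\to0$, and we obtain $0.9\le e^{-1}+0.1$, which is false.

For (6), let $W$ be a separator with $H=H[W]<\infty$. By monotone convergence it suffices to treat finitely many coordinates.

*Bounding $I[(X,Y),W]$.* This step uses the maximal cross-entropy idea of Yu and Tan (2020a). Let $f_w,g_w$ be the conditional densities given $W=w$. Since $\varphi$ is continuous, $p_wf_w(x)g_w(y)\le\varphi(x,y)$ whenever $x$ and $y$ are Lebesgue points of $f_w$ and $g_w$. The inequality thus holds almost surely under any coupling of the two densities.

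Let $\xi_i$ and $\zeta_i$ be the conditionally centered versions of $X_i/\sqrt{1-\rho_i}$ and $-Y_i/\sqrt{1-\rho_i}$. The cross term of $\ln\varphi$ is $\sum_i\rho_ix_iy_i/(1-\rho_i^2)$. Taking logarithms and averaging under any coupling gives
$$-\ln p_w\ge D(f_w\otimes g_w\,\|\,\varphi)+\sum_it_i\,\mathbb E[\xi_i\zeta_i].$$
Put $\Delta_w=D(P_\xi\|\gamma)+D(P_\zeta\|\gamma)$ and $v_i(w)=\frac12\mathbb E[\xi_i^2+\zeta_i^2]$. By (2), some coupling has $\mathbb E|\xi-\zeta|^2\le4\Delta_w$. Since $t_i\le1/2$, the last sum is then at least $\sum_it_iv_i(w)-\Delta_w$.

Conditional independence gives
$$\bar v_i:=\mathbb E v_i(W)=\frac{\mathbb E\operatorname{Var}(X_i-Y_i\mid W)}{2(1-\rho_i)}\le1 .$$
Expanding the differential entropies gives
$$I[(X,Y),W]=C+\mathbb E\Delta_W+\sum_i(1-\bar v_i)\ge C .$$
Averaging the bound on $-\ln p_w$, we conclude that $H\ge C+\sum_i(1-\bar v_i+t_i\bar v_i)\ge\Gamma$.

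*Bounding $H[W\mid X,Y]$.* Let $L$ be the rank of $W$ when its values are ordered by decreasing posterior probability given $(X,Y)$. Then $\mathbb E\ln L\le H[W\mid X,Y]$. Put $A=2+H$, and for $k\ge3$ take
$$M=\lceil e^{A\ln^2k}\rceil,\qquad J=\lfloor k/(A^3\ln^6k)\rfloor .$$
Let $\mathcal M$ consist of the $M$ values of $W$ that are most likely a priori. By Markov's inequality, $P(W\notin\mathcal M)\le H/\ln M\le1/\ln^2k$.

Condition on the first $k-1$ pairs. The remaining pairs keep their law, and $W$ still separates them. Since $\rho_k(1+\tau_k)\le C(1+C)/k\le A^2/k$, Lemma 5 applies with $\varepsilon\le4/\ln^2k$. It gives
$$P\Big(L>\frac k{A^3\ln^6k}\Big)\ge1-e^{-\tau_k}-\frac{23}{\ln^2k}.$$
This is trivially true when $J=0$ or $\tau_k=0$.

Divide by $k$ and sum over $k\ge3$. The error terms have a bounded sum. For $z\ge1$, the sum of $1/k$ over all $k\ge3$ with $k/\ln^6k<z$ is at most $\ln z+c\ln(2+\ln z)$. Taking $z=A^3L$ and applying Jensen's inequality, we find
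$$\Lambda\le H[W\mid X,Y]+c\ln A .$$
Since $H=I[(X,Y),W]+H[W\mid X,Y]$, this proves (6).

*Codes.* Assume $\mathbb E[T]<\infty$. Let the encoder read on to the next multiple $T'$ of $\lceil\mathbb E T\rceil+1$, so that $H[T']\le c$. By (1), the separator $W=(K,U^{T'})$ has $H[W]\le c(m+\mathbb ET)$. Also,
$$I[X,W]\le I[X,(K,U,T')]\le H[K\mid U]+H[T']\le cm .$$
Now (6) gives $\Lambda\le c(m+\mathbb ET)$. By (2), the squared norm of the mean of a law $\nu$ is at most $2D(\nu\|\gamma)$. So for every $n$,
$$\sum_{i\le n}\rho_i=\sum_{i\le n}\mathbb E\big[\mathbb E[X_i\mid W]\,\mathbb E[Y_i\mid W]\big]\le2\sqrt{I[X,W]\,H[W]} .$$
Hence $S^2\le cm(m+\mathbb ET)$. ∎

We can now say when infinitely many shared bits are needed. Coding many data points together does not change the answer, even though the constraint applies only to each point separately.

**Theorem 3.** *Let a Gaussian test channel and a block length $N$ be given.*

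1. *A code of finite rate with $T<\infty$ almost surely exists if and only if $\sum_i\rho_i<\infty$.*
2. *A code of finite rate with $\mathbb E[T]<\infty$ exists if and only if $\sum_i\rho_i\ln(1/\rho_i)<\infty$. This is also the condition for $G<\infty$, and*
$$c^{-1}(1+\Gamma+\Lambda)\le1+G\le c\,(1+\Gamma+\Lambda). \tag{7}$$

*Proof.* A code with $T<\infty$ yields a separator, so $S<\infty$ by Theorem 2. Conversely, apply Theorem 1 to each data point, using interleaved subsequences of $U$. This proves the first claim.

The estimate (7) follows from (4) and (6). By (1), a code with finite rate and $\mathbb E[T]<\infty$ forces $G<\infty$. If $G<\infty$, there is a code of finite rate with $T=0$. It remains to compare the two finiteness conditions.

If $\Gamma+\Lambda<\infty$, then $\sum_i\rho_i\ln(1/\rho_i)<\infty$ by (5). Conversely, suppose this series converges. Since $\rho_i\to0$, the quantities $S$, $C$ and $\Gamma$ are finite. Using $i\le C/\rho_i$,
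$$\Lambda\le\sum_k\frac{\tau_k}k\le\sum_i\rho_i(1+\ln i)\le\sum_i\rho_i\big(1+\ln(C/\rho_i)\big)<\infty .\qquad∎$$

## 4 Discussion

The three conditions $\sum\rho_i^2<\infty$, $\sum\rho_i<\infty$ and $\sum\rho_i\ln(1/\rho_i)<\infty$ correspond to unlimited, almost surely finite, and on average finite use of shared bits. Familiar channels fall between them. Let $X$ be a Brownian motion on $[0,1]$ and let $dY=X\,dt+dB$ for an independent Brownian motion $B$. Then $\rho_i^2=1/(1+\pi^2(i-\frac12)^2)$ and $R=\frac12\ln\cosh1$, about $0.31$ bits. The code of Theis and Wagner realizes this channel at a rate below five bits. By Theorem 3, no encoder that almost surely stops reading can realize it at any rate or block length. If only $d$ coordinates are kept, the number of shared bits needed at a large constant rate is of order $\ln^2d$.

The last condition also arises for the rate–distortion–perception function itself. Take a Gaussian source in a Hilbert space with eigenvalues $\lambda_i$, squared error, and perfect realism. If $\rho_i$ is the correlation between the $i$-th coefficients, the distortion is $2\sum_i\lambda_i(1-\rho_i)$. The mutual information is at least $-\frac12\sum_i\ln(1-\rho_i^2)$, with equality for the Gaussian test channel. At a positive finite rate, the minimizer has $\rho_i/(1-\rho_i^2)$ proportional to $\lambda_i$ (see Qian et al., 2025, for vectors). This optimal channel can therefore be realized with finitely many bits on average exactly when the spectrum has finite entropy, $\sum_i\lambda_i\ln(1/\lambda_i)<\infty$.

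The term $\Lambda$ separates common entropy from Wyner's common information. For $d$ correlations equal to $s/d$, we have $C\to s$ and $\Gamma\to2s$, while $G\ge(1-e^{-s})\ln d-O(\ln\ln d)$. For $\rho_i$ of order $1/(i\ln^2i)$, $C$ is finite and $G$ is not. Both terms in (7) have the right constant in their own regime. By (4) and (6), $G/\Gamma\to1$ when $\Gamma\to\infty$ and $\Lambda=o(\Gamma)$, and $G/\Lambda\to1$ when $\Gamma\to0$ and $\Lambda\to\infty$. The first regime includes the i.i.d. problem of Yu and Tan (2020a) and Yu (2026), and we claim no novelty for the bound $G\ge\Gamma$. The term $S^2/m$ is a one-shot form of the known asymptotic trade-off (Cuff, 2013; Yu and Tan, 2020b).

Our lower bounds concern exact constraints. If a small error in total variation is allowed, all but finitely many correlations can be set to zero. Theorem 1 also loses a constant factor in rate relative to the code with unlimited shared bits. We have not determined the exact trade-off, nor the leading constant of $G$ between the two regimes above.
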